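\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Sharp stability bounds for the energy landscape\\ of Ising models with Gaussian couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an Ising Hamiltonian with i.i.d.\ standard Gaussian coefficients on an arbitrary graph with $N\to\infty$ vertices, and perturb each coefficient by at most $\delta$. Energy errors are measured relative to the range of the Hamiltonian. For each fixed error margin $\vep\le1/3$, we find the exact asymptotics of the largest $\delta$ for which all perturbations preserve the order of energies. For ground states, we show that the worst-case error lies between constant multiples of $\psi^2$ and $\psi$, up to a vanishing term, where $\psi$ is an explicit function of $\delta$ and the degrees. This gives a necessary and sufficient condition for stability. Both exponents are attained, the first on paths and the second on complete graphs. When the coefficients are rounded to the nearest multiple of $\delta\le1/2$, the ground-state error is at most $\delta^2+o(1)$ on every graph. Finally, we bound the number of spins that can be disregarded, and find its order on complete graphs and on regular graphs of fixed degree.
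\end{abstract}

\section{Introduction}

Many hard combinatorial problems can be encoded as the search for a ground state of an Ising Hamiltonian
\[
H(\sigma)=-\sum_{\{x,y\}\in E}J_{x,y}\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x,\qquad \sigma\in\{-1,1\}^V,
\]
on a graph $G=(V,E)$ (see \cite{L}). Because of analog noise and finite precision, a machine that performs this search works with a Hamiltonian $H_\delta$ whose coefficients differ from the intended ones by up to some $\delta>0$ (see \cite{AMH}). Fukushima-Kimura, Sakai, Toyokawa and Ueda \cite{FSTU} proposed to compare the resulting errors with the total margin $R_H=\max H-\min H$. They raised three questions.
\begin{enumerate}[label=(\arabic*)]
\item For which $\delta$ does the order of energies under $H_\delta$ remain valid for $H$, up to $\vep R_H$?
\item For Gaussian coefficients, when is a ground state of $H_\delta$ within $\vep R_H$ of the minimum of $H$?
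\item How many spins can be reset arbitrarily while changing the energy by less than $\vep R_H$?
\end{enumerate}

Let $N=|V|$, let $k$ be the number of coefficients, and let $v_H$ be the sum of their squares. By \cite[Theorem 3.2]{FSTU}, the order is preserved when $\delta\le\vep\sqrt{v_H}/(2k)$. The probability estimates for question (2) in \cite[Theorems 3.4 and 3.7]{FSTU} accordingly need $\delta=O(\vep/\sqrt k)$, so the required number of digits grows with the graph. Question (3) is treated in \cite[Theorem 4.1]{FSTU} for the cycle without fields, where the set of disregarded spins has size of order $\vep^2N$. We know of no later improvement of these bounds. Related work concerns the exact preservation of an optimum \cite{BL,MGP} and the response of ground states to random noise \cite{C,CHL,CR}.

In this paper we treat the three questions on all graphs. Let $d_x$ be the number of terms of $H$ that involve $\sigma_x$, and put
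\begin{equation}\label{eq:psi}
S=\sum_{x\in V}\sqrt{d_x},\qquad \psi=\frac1S\sum_{x\in V}\min\{\delta d_x,\sqrt{d_x}\}.
\end{equation}
For i.i.d.\ standard Gaussian coefficients, the following statements hold with probability tending to one as $N\to\infty$.
\begin{itemize}
\item For fixed $\vep\le1/3$, the threshold in question (1) is of order $\vep S/k$, and we identify its leading constant (Theorem~\ref{thm:order}). The scale $\vep S/k$ exceeds $\vep/\sqrt k$ by a factor of at least $N^{1/4}$ on every graph, and of order $\sqrt N$ on regular graphs.
\item The worst-case relative error in question (2) lies between $c\psi^2-o(1)$ and $C\psi+o(1)$. Hence it vanishes if and only if $\psi\to0$ (Theorem~\ref{thm:main}). On complete graphs, for fixed small $\vep$, the threshold is of order $\vep/\sqrt N$ (Theorem~\ref{thm:SK}).
\item Rounding to the nearest multiple of $\delta\le1/2$ causes a relative error of at most $\delta^2+o(1)$ in question (2). For fixed $\vep$, therefore, $\frac12\log_2(1/\vep)+O(1)$ fractional binary digits suffice on all large graphs (Theorem~\ref{thm:round}).
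\item For fixed $\vep<1$, at least $c\vep^2N$ spins can be disregarded on every graph, and this order is optimal on complete graphs. On the cycle without fields the optimal order is $\vep^{2/3}N$ (Theorem~\ref{thm:graph}).
\end{itemize}
The sufficient condition in the first item follows from a classical estimate of $R_H$. Most of the work lies in the second item, where the lower bounds require perturbations adapted to $H$. The main idea is that small errors on all couplings can imitate large errors on the few edges of a cut sparsifier.

Section~\ref{sec:setting} gives the precise form of the questions. Section~\ref{sec:ham} answers the first two and compares the answers on examples. Section~\ref{sec:graph} deals with the third.

\section{Setting and formulation of the questions}\label{sec:setting}

Let $G=(V,E)$ be a finite simple graph. Let $\cB$ consist of the edges and of the singletons $\{x\}$ of those vertices that carry a field $J_{\{x\}}=h_x$. Thus the models with and without fields are both covered. We have $k=|\cB|$ and $d_x=|\{b\in\cB:x\in b\}|$, and we assume that $d_x\ge1$ for all $x$. For $J\in\mathbb R^{\cB}$, write
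\[
\sigma_b=\prod_{x\in b}\sigma_x,\qquad X_J(\sigma)=\sum_{b\in\cB}J_b\sigma_b,\qquad F(J)=\max_\sigma X_J(\sigma).
\]
Then $H=-X_J$ and $R_H=F(J)+F(-J)$. A \emph{perturbed Hamiltonian} is any $H_\delta=-X_{J'}$ with $\|J'-J\|_\infty\le\delta$, where $J'$ may depend on $J$.

For $D\subset V$, let $\sigma^D$ be $\sigma$ with the spins in $D$ reversed, and let $\partial D=\{b\in\cB:|b\cap D|=1\}$. Then
\begin{equation}\label{eq:flip}
X_J(\sigma)-X_J(\sigma^D)=2\sum_{b\in\partial D}J_b\sigma_b.
\end{equation}
We put
\[
\kappa=\max_D|\partial D|,\qquad S_U=\sum_{x\in U}\sqrt{d_x},\qquad \Lambda=S^2/k.
\]
Choosing $D$ at random shows that $k/2\le\kappa\le k$. Since $k\le\sum_xd_x\le\sqrt N S$ and $S\ge N$, we always have $\Lambda\ge\sqrt N$. The questions now read as follows.
\begin{enumerate}[label=(\arabic*')]
\item Find the supremum $\delta_*(\vep)$ of those $\delta$ for which every $H_\delta$ satisfies
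\begin{equation}\label{eq:OP}
H_\delta(\sigma)\ge H_\delta(\tau)\ \Longrightarrow\ H(\sigma)\ge H(\tau)-\vep R_H\qquad\text{for all }\sigma,\tau.
\end{equation}
\item Estimate $\gap(J')=\max\{H(\tau)-\min H:\tau\text{ maximizes }X_{J'}\}$ for round-offs $J'$ of $J$, and estimate the worst case $\Gamma=\max\{\gap(J'):\|J'-J\|_\infty\le\delta\}$.
\item Estimate $n(\vep)=\max\{|A|:A\subset V,\ \osc(A)<\vep R_H\}$, where $\osc(A)$ is the maximum of $|H(\sigma)-H(\sigma^D)|$ over all $\sigma$ and all $D\subset A$.
\end{enumerate}

In the \emph{Gaussian model} the $J_b$ are i.i.d.\ standard Gaussian, and we write $M=\E F(J)=\frac12\E R_H$. The letter $g$ denotes an independent standard Gaussian variable or vector, and $\varphi$ is the standard Gaussian density. The constants $c,C>0$ are absolute and may change from line to line. An event holds \emph{with high probability} if its probability tends to one along every sequence of graphs under consideration with $N\to\infty$.

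We use three standard facts (see \cite{AT,LT} for the first two and \cite{SS} for the third).
\begin{enumerate}[label=(F\arabic*)]
\item If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\E e^{s(f-\E f)}\le e^{s^2L^2/2}$ for all $s$. The maximum of $n$ centered variables obeying this bound has mean at most $L\sqrt{2\log n}$. If $f$ is also odd, Gaussian isoperimetry gives $\mP(|f|\le y)\ge\mP(L|g|\le y)$.
\item (Sudakov--Fernique) Of two finite Gaussian processes with the same means, the one whose increments have the larger variances has the larger expected maximum. (Sudakov) If $n$ centered jointly Gaussian variables have mutual $L^2$-distances at least $\ell$, their expected maximum is at least $c\ell\sqrt{\log n}$.
\item Write $\xi\preceq\xi'$ if $\E f(\xi)\le\E f(\xi')$ for every convex $f$. For centered variables it suffices to test $f=(\cdot-z)_+$. For symmetric variables it suffices that $|\xi'|$ stochastically dominate $|\xi|$. As $F$ is convex, $\E F$ is monotone for $\preceq$ in each of several independent coordinates.
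\end{enumerate}

\section{Stability under perturbations of the coefficients}\label{sec:ham}

\subsection{The threshold for order preservation}

We begin with the size of the total margin. The first inequality below is a form of Littlewood's mixed-norm inequality \cite{Lit}, and the random bipartition in its proof is familiar from graph discrepancy \cite{BS}.

\begin{lemma}\label{lem:margin}
Let $v_x=\sum_{b\ni x}J_b^2$. For every $J$ and every $A\subset V$,
\begin{equation}\label{eq:osc}
\osc(A)\ge\frac12\sum_{x\in A}\sqrt{v_x}.
\end{equation}
For every $B\subset\cB$,
\begin{equation}\label{eq:SF}
\E F(\one_Bg)\le\sqrt{2/\pi}\sum_{x\in V}|\{b\in B:x\in b\}|^{1/2}.
\end{equation}
In the Gaussian model, $S/6\le M\le\sqrt{2/\pi}\,S$ and
\begin{equation}\label{eq:R}
\mP(S/6\le R_H\le2S)\ge1-2e^{-c\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $D\subset A$ and the spins outside $D$ uniformly at random. For $x\in D$, let $\sigma_x$ be the sign of $\ell_x=h_x+\sum_{y\notin D}J_{x,y}\sigma_y$, where absent coefficients are zero. By \eqref{eq:flip}, $\osc(A)\ge2\sum_{x\in D}|\ell_x|$. Each variable $\sigma_y\one_{y\notin D}$ is distributed as a random sign or as the average of two independent signs. Given $x\in D$, therefore, $|\ell_x|$ is distributed as the modulus of a Rademacher sum of variance at least $v_x/2$. Khintchine's inequality with the constant $1/\sqrt2$ \cite{Sz} bounds its mean from below by $\sqrt{v_x}/2$. This proves \eqref{eq:osc}.

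Let $e_x=|\{b\in B:x\in b\}|$. Since $|B\cap\partial D|\le\sum_{x\in D}e_x$, the increments of $X_{\one_Bg}$ are dominated by those of $\sum_x\sqrt{e_x}\,g_x\sigma_x$, and (F2) gives \eqref{eq:SF}. Finally, $R_H=\osc(V)$ and $\E\sqrt{v_x}\ge\sqrt{2d_x/\pi}$, which give the lower bound on $M$. As $R_H$ is $2\sqrt k$-Lipschitz, \eqref{eq:R} follows from (F1).
\end{proof}

\begin{theorem}\label{thm:order}
For every $J$ and every $\vep>0$,
\[
\delta_*(\vep)\ge\frac{\vep R_H}{2\kappa}\ge\frac{\vep}{4\kappa}\sum_{x\in V}\sqrt{v_x}.
\]
In the Gaussian model, for fixed $\vep\in(0,1/3]$ and any sequence of graphs with $N\to\infty$,
\[
\frac{\delta_*(\vep)}{\vep M/\kappa}\longrightarrow1\qquad\text{in probability}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:flip}, a perturbation changes each energy difference by at most $2\delta\kappa$. Together with \eqref{eq:osc}, this proves the first assertion.

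For the second, let $o(S)$ denote terms that are negligible against $S$ in probability. Since $\sqrt k=o(S)$, we have $R_H=2M+o(S)$. Fix $D$ with $|\partial D|=\kappa$. For each $x$, at least half of the $b\ni x$ lie in $\partial D$, since otherwise moving $x$ to the other side would enlarge the cut. Choose $U\in\{D,V\setminus D\}$ with $S_U\ge S/2$. Each $b\in\partial D$ contains at most one vertex of $U$. Hence, for $\sigma$ equal to $1$ outside $U$,
\[
\Delta(\sigma):=H(\sigma^D)-H(\sigma)=2m_0+2\sum_{x\in U}m_x\sigma_x,
\]
where $m_0$ and the $m_x$ are independent centered Gaussians, their variances add up to $\kappa$, and $\E m_x^2\ge d_x/2$. The largest of their moduli is $o(S)$, and
\[
2\sum_{x\in U}|m_x|\ge\frac{2S_U}{\sqrt\pi}-o(S)\ge\frac M{\sqrt2}-o(S).
\]
On the other hand, $\vep R_H\le\frac23M+o(S)$. With high probability, then, $\Delta$ takes both a negative value and a value above $\vep R_H$. Passing from one to the other one spin at a time, we find $\sigma$ with
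\[
\vep R_H<\Delta(\sigma)\le\vep R_H+4\max_x|m_x|.
\]
Take $\delta=\Delta(\sigma)/(2\kappa)$ and $J'_b=J_b-\delta\sigma_b$. Then $H_\delta(\sigma)=H_\delta(\sigma^D)$, so \eqref{eq:OP} fails. Thus $2\kappa\delta_*(\vep)\le\vep R_H+o(S)$.
\end{proof}

\subsection{Stability of ground states: arbitrary perturbations}

For the rest of the paper we work in the Gaussian model. A configuration $\tau$ is a ground state of some $H_\delta$ if and only if
\begin{equation}\label{eq:stable}
X_J(\tau^D)-X_J(\tau)\le2\delta|\partial D|\qquad\text{for all }D\subset V.
\end{equation}
Necessity follows from \eqref{eq:flip}, and for sufficiency one takes $J'_b=J_b+\delta\tau_b$. So $\Gamma$ is the maximum of $F(J)-X_J(\tau)$ over the $\tau$ that satisfy \eqref{eq:stable}. In particular $\Gamma\le2\delta\kappa$. We first show that vertices of large degree contribute less than this bound suggests.

\begin{proposition}\label{prop:upper}
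There is a $2\sqrt k$-Lipschitz function $\Gamma^+$ of $J$ such that $\Gamma\le\Gamma^+$ and $\E\Gamma^+\le20\psi S$.
\end{proposition}

\begin{proof}
Let $A=\{x:\delta\sqrt{d_x}>1\}$, so that $\psi S=S_A+\delta\sum_{x\notin A}d_x$. For $\eta\in\{-1,1\}^A$, let $Y(\eta)$ be the maximum of $X_J$ over the configurations equal to $\eta$ on $A$. Using \eqref{eq:stable} for $D\subset V\setminus A$, we get
\[
\Gamma\le\Gamma^+:=\max Y-\min Y+2\delta\sum_{x\notin A}d_x.
\]
For $D\subset A$, negating the couplings in $\partial D$ exchanges $Y(\eta)$ and $Y(\eta^D)$. Given the other couplings, $Y(\eta)-Y(\eta^D)$ is thus an odd $2\sqrt{|\partial D|}$-Lipschitz function. So it is centered and obeys the exponential bound of (F1) with $L=2\sqrt{|\partial D|}$.

Let $A_j=\{x\in A:d_x\ge4^j\}$, and let $\pi_j\eta$ equal $\eta$ on $A_j$ and $1$ on $A\setminus A_j$. There are at most $2^{|A_j|}$ pairs $(\pi_j\eta,\pi_{j+1}\eta)$. The two members of a pair differ on a set $D\subset A_j\setminus A_{j+1}$, for which $|\partial D|\le4^{j+1}|A_j|$. Hence, for either sign,
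\[
\E\max_\eta\pm\bigl(Y(\pi_j\eta)-Y(\pi_{j+1}\eta)\bigr)\le4\sqrt{2\log2}\;2^j|A_j|\le5\cdot2^j|A_j|.
\]
Since $\pi_0\eta=\eta$ and $\sum_{j\ge0}2^j|A_j|\le2S_A$, summing over $j$ gives $\E(\max Y-\min Y)\le20S_A$.
\end{proof}

For the lower bound we use the theorem of Batson, Spielman and Srivastava \cite[Theorem 1.1]{BSS}, in the following special case. The edges of any graph on $n$ vertices can be given nonnegative weights, at most $4(n-1)$ of them nonzero, so that the weight of each cut is between $1/9$ and $1$ times its number of edges.

Put $w_b=\sum_{x\in b}d_x^{-1/2}$, so that $\sum_bw_b=S$.

\begin{lemma}\label{lem:sparse}
There are deterministic $U\subset V$, $t\in(0,1]$ and weights $a_b\ge0$ supported on $B=\{b\in\cB:b\subset U\}$ such that, with $W=\sum_{b\in B}w_b$,
\begin{enumerate}[label=\upshape(\alph*)]
\item $\sum_{b\in\partial D}a_b\le|B\cap\partial D|$ for all $D\subset V$, and in particular $\sum_{b\ni x}a_b\le d_x$;
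\item $t\sqrt{a_b}\le\delta a_b$ for all $b$;
\item $\sum_ba_bw_b\ge W/18$;
\item $t^2W^2/S_U\ge c\psi^2S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\in(0,1]$, let $U_\lambda=\{x:\delta\sqrt{d_x}\ge\lambda\}$ and $W_\lambda=\sum_{b\subset U_\lambda}w_b\le S$. With $d_b=\min_{x\in b}d_x$,
\[
\int_0^1W_\lambda\,d\lambda=\sum_bw_b\min\{1,\delta\sqrt{d_b}\}\ge\sum_b\min\{d_b^{-1/2},\delta\}\ge\frac12\sum_b\sum_{x\in b}\min\{d_x^{-1/2},\delta\}=\frac{\psi S}2.
\]
Since $\int_0^1\min\{1,(\psi/(8\lambda))^{4/3}\}\,d\lambda<\psi/2$, some $\lambda$ satisfies $W_\lambda\ge(\psi/(8\lambda))^{4/3}S$. Take $U=U_\lambda$, so that $W=W_\lambda$, and set
\[
t^2=\frac{\lambda^2W}{144S_U}.
\]
As $W\le S_U$, we have $t\le1$. By \eqref{eq:psi}, $S_U\le\psi S/\lambda$. Hence $t^2W^2/S_U\ge\lambda^4W^3/(144\psi^2S^2)\ge c\psi^2S$, which is (d).

View $B$ as a graph on $U\cup\{o\}$, where a singleton $\{x\}$ becomes an edge to the new vertex $o$. Let $a$ be the weights provided by \cite{BSS}. They satisfy (a), and the cuts $D=\{x\}$ give $\sum_ba_bw_b\ge W/9$. Now replace by zero every weight smaller than $t^2/\delta^2$. This preserves (a) and ensures (b). Since $|U|\le\delta S_U/\lambda$ and $w_b\le2\delta/\lambda$ on $B$, the sum $\sum_ba_bw_b$ decreases by at most
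\[
4|U|\cdot\frac{t^2}{\delta^2}\cdot\frac{2\delta}\lambda\le\frac{8t^2S_U}{\lambda^2}=\frac W{18}.
\]
This proves (c).
\end{proof}

\begin{proposition}\label{prop:lower}
There is a $C\sqrt k$-Lipschitz function $\Gamma^-$ of $(J,g)$ such that $\Gamma\ge\Gamma^-$ and $\E\Gamma^-\ge c\psi^2S$.
\end{proposition}

\begin{proof}
The function $\zeta(z)=\int_{-z}^z\varphi$ is odd and $1$-Lipschitz, and $\zeta(g_b)$ is uniform on $[-1,1]$. In the notation of Lemma~\ref{lem:sparse}, put $u_b=t\sqrt{a_b}\,\zeta(g_b)$.

The entries of $u$ may be much larger than $\delta$. Nevertheless, (a) and (b) show that a maximizer $\tau$ of $X_{J+u}$ satisfies
\[
X_J(\tau^D)-X_J(\tau)\le2\sum_{b\in\partial D}|u_b|\le2\delta|\partial D|.
\]
This is \eqref{eq:stable}, so $X_J(\tau)\ge F(J)-\Gamma$. For $s\in(0,1)$, evaluating $X_{J+su}$ at $\tau$ gives $F(J+su)\ge sF(J+u)+(1-s)F(J)-\Gamma$, that is,
\begin{equation}\label{eq:Gminus}
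\Gamma\ge\Gamma^-:=s\bigl(F(J+u)-F(J)\bigr)-\bigl(F(J+su)-F(J)\bigr).
\end{equation}
The Lipschitz bound follows from $\sum_ba_b\le2k$. We estimate the means of the two differences.

By (F3) we have $\zeta(g_b)\preceq g_b$. Applying then (F2) conditionally on $J$, and using (a), we get $\E F(J+su)\le\E F(J+st\one_Bg)$. The last vector has the law of $J+(\sqrt{1+s^2t^2}-1)\one_BJ$. Subadditivity of $F$ and \eqref{eq:SF} yield
\begin{equation}\label{eq:up}
\E F(J+su)-M\le s^2t^2S_U/2.
\end{equation}

For the other difference, add the coordinates $u_b$ to $J$ one at a time. Let $\tilde J$ be the vector just before $u_b$ is added, and put
\[
F_\pm=\max\{X_{\tilde J}(\sigma):\sigma_b=\pm1\},\qquad Z=(F_+-F_-)/2.
\]
Up to normalization, $|Z|$ is the flexibility of $b$ in the sense of Newman and Stein (see \cite{ANS}). Adding $u_b$ changes $F$ by $|Z+u_b|-|Z|$. As $u_b$ is symmetric and independent of $Z$, this change has mean $\E(|u_b|-|Z|)_+$.

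Choose $x\in b$ with the smallest $d_x$, and condition on all $(J_{b'},g_{b'})$ with $x\notin b'$. Negating the remaining variables has the same effect as reversing $\sigma_x$, so it exchanges $F_+$ and $F_-$. Thus $Z$ is an odd function of these variables. Its squared Lipschitz constant is at most $d_x+t^2\sum_{b'\ni x}a_{b'}\le2d_x$. By (F1),
\[
\mP(|Z|\le y)\ge\mP\bigl(\sqrt{2d_x}\,|g|\le y\bigr)\ge\frac y{2\sqrt{d_x}}\qquad(0\le y\le\sqrt{d_x}),
\]
where we used concavity in $y$ and $\mP(|g|\le1/\sqrt2)>1/2$. Since $|u_b|\le\sqrt{d_x}$, integration over $y\in[0,|u_b|]$ gives
\[
\E(|u_b|-|Z|)_+\ge\frac{\E u_b^2}{4\sqrt{d_x}}=\frac{t^2a_b}{12\sqrt{d_x}}\ge\frac{t^2a_bw_b}{24}.
\]
By (c), therefore, $\E F(J+u)-M\ge t^2W/432$. Insert this and \eqref{eq:up} into \eqref{eq:Gminus}, and take $s=W/(432S_U)$. We obtain $\E\Gamma^-\ge ct^2W^2/S_U$, and (d) completes the proof.
\end{proof}

We can now answer question (2') for worst-case perturbations.

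\begin{theorem}\label{thm:main}
In the Gaussian model, for every graph and every $\delta>0$,
\[
c\psi^2S\le\E\Gamma\le20\psi S.
\]
Moreover, for $0<r\le1$,
\[
\mP\Bigl(c\psi^2-r\le\frac{\Gamma}{R_H}\le C\psi+r\Bigr)\ge1-Ce^{-cr^2\Lambda}.
\]
Consequently, along any sequence of graphs with $N\to\infty$, and with $\delta$ allowed to vary, $\Gamma/R_H\to0$ in probability if and only if $\psi\to0$.
\end{theorem}

\begin{proof}
The bounds on the mean follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}. By (F1), both $\Gamma^+$ and $\Gamma^-$ are within $rS/6$ of their means outside an event of probability at most $4e^{-cr^2\Lambda}$. Combine this with \eqref{eq:R} and $\Lambda\ge\sqrt N$.
\end{proof}

\subsection{Stability of ground states: complete graphs}

We next show that the upper bound of Theorem~\ref{thm:main} is attained by the Sherrington--Kirkpatrick model. Let $G$ be complete and, for now, without fields. Put $f_J=N^{-3/2}X_J$. Then $\max f_J$ converges in mean and in probability to the Parisi constant $P$ \cite{T}, and $1/6\le P<1$ by Lemma~\ref{lem:margin}.

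For even $p\ge4$, let $y_p$ be an independent centered Gaussian process with covariance $N^{-1}(\sigma\cdot\tau/N)^p$. We need the response of the ground-state energy to $y_p$ to be sublinear in $p$. This is a consequence of known optimality conditions for the Parisi measure.

\begin{lemma}\label{lem:parisi}
For all $t\ge0$, $\ \lim_{N\to\infty}\E\max(f_J+ty_p)\le P+\frac32p^{2/3}t^2$.
\end{lemma}

\begin{proof}
Up to an additive centered random constant, $N(f_J+ty_p)$ is the mixed even spin model with $\xi(s)=s^2/2+t^2s^p$. The limit
\[
\mathcal F_\beta(t)=\lim_{N\to\infty}\frac1{\beta N}\E\log\sum_\sigma e^{\beta N(f_J+ty_p)(\sigma)}
\]
is given by the Parisi formula \cite{T}. That formula has a unique minimizer $\mu$, a probability measure on $[0,1]$ \cite{AC}. By \cite[Theorem 1]{P},
\begin{equation}\label{eq:deriv}
\mathcal F_\beta'(t)=\beta t\int(1-q^p)\,\mu(dq).
\end{equation}
Put $\gamma(s)=\beta\mu([0,s])$, and let $\Psi$ and $Z$ solve
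\begin{gather*}
\partial_s\Psi+\tfrac12\xi''(\Psi_{zz}+\gamma\Psi_z^2)=0,\qquad\Psi(1,z)=\beta^{-1}\log\cosh\beta z,\\
dZ_s=\xi''(s)\gamma(s)\Psi_z(s,Z_s)\,ds+\sqrt{\xi''(s)}\,d\mathsf W_s,\qquad Z_0=0,
\end{gather*}
where $\mathsf W$ is a Brownian motion. Write $m_s=\Psi_z(s,Z_s)$ and $\nu_s=\Psi_{zz}(s,Z_s)$. We use the following facts from \cite[Proposition 1.1 and Section 8]{JT}, with the space variable rescaled by $\beta$. The spatial derivatives of $\Psi$ are bounded, $|\Psi_z|\le1$, $\Psi_{zz}>0$, and
\begin{equation}\label{eq:JT}
\E m_q^2=q,\qquad\xi''(q)\,\E\nu_q^2\le1\qquad(q\in\operatorname{supp}\mu).
\end{equation}

Fix $q\in\operatorname{supp}\mu$. It\^o's formula gives $\frac d{ds}\E m_s^2=\xi''\E\nu_s^2$ and $\frac d{ds}\E\nu_s=-\gamma\xi''\E\nu_s^2$. Also $\nu_1=\beta(1-m_1^2)$. Integrating from $q$ to $1$ and using \eqref{eq:JT}, we find
\[
\E\nu_q=\beta\int(1-\E m_{q\vee r}^2)\,\mu(dr)=\chi(q),\qquad\text{where }\chi(s):=\beta\int(1-s\vee r)\,\mu(dr).
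\]

We claim that $\chi(q)\le3\theta$, where $\theta=(1-q)^{1/3}$. Since $\xi''\ge1$, we have $\E\nu_q^2\le1$, so only the case $1/2\le q<1$ needs proof. For $s\le q$, decompose $\int_0^s\sqrt{\xi''}\,d\mathsf W$ into $\frac{\xi'(s)}{\xi'(q)}\mathsf G$ and an independent bridge, where $\mathsf G$ is Gaussian with variance $\xi'(q)\ge1/2$. The drift of $Z$ is nondecreasing in space, so $\partial Z_q/\partial\mathsf G\ge1$ for a fixed bridge. Hence $Z_q$ has a density bounded by $1$, and
\[
\E[\nu_q;\,|m_q|\ge1-\theta]\le\int\Psi_{zz}(q,z)\one\{|\Psi_z(q,z)|\ge1-\theta\}\,dz\le2\theta.
\]
Moreover $\mP(|m_q|<1-\theta)\le\E(1-m_q^2)/\theta=\theta^2$. By the Cauchy--Schwarz inequality, this event contributes at most $\theta$ to $\E\nu_q$. The claim follows.

The function $\chi$ is constant to the left of the support, is affine on every other interval outside the support, and vanishes at $1$. As $(1-s)^{1/3}$ is decreasing and concave, $\chi(s)\le3(1-s)^{1/3}$ on all of $[0,1]$. By Fubini's theorem and Jensen's inequality,
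\[
\beta\int(1-q^p)\,\mu(dq)=p\int_0^1(p-1)s^{p-2}\chi(s)\,ds\le3p\cdot p^{-1/3}.
\]
It remains to integrate \eqref{eq:deriv} in $t$ and let $\beta\to\infty$.
\end{proof}

\begin{theorem}\label{thm:SK}
Consider the Gaussian model on the complete graph, with fields at all vertices or at none. Fix $\alpha\in(0,1]$ and let $\delta=\alpha/\sqrt N$. Then $c\alpha\le\Gamma/R_H\le C\alpha$ with high probability.
\end{theorem}

\begin{proof}
The upper bound follows from $\Gamma\le2\delta\kappa$ and \eqref{eq:R}. Fields can be regarded as couplings to one more spin, and $\Gamma$ is nondecreasing in $\delta$. So it suffices to prove the lower bound without fields.

The pseudometric $\rho(\sigma,\sigma^D)=4|\partial D|/N^2$ satisfies $\rho(\sigma,\tau)=1-(\sigma\cdot\tau/N)^2$. The increments of $f_g$ have variance $\rho/N$. Those of $y_p$ have variance $2(1-(1-\rho)^{p/2})/N$, which is at least $p\rho/(2N)$ when $\rho\le2/p$. For a set $A$ of configurations, put $\omega(A)=\E_g\max_Af_g$ and $\omega_p(A)=\E_{y_p}\max_Ay_p$. By (F2),
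\begin{equation}\label{eq:local}
\omega(A)\le\sqrt{2/p}\;\omega_p(A)\qquad\text{if $A$ has $\rho$-diameter at most }2/p.
\end{equation}

Let $L_\eta=\{\sigma:f_J(\sigma)\ge\max f_J-\eta\}$. For fixed $p$ and $\eta\in(0,1]$, we claim that with high probability
\begin{equation}\label{eq:width}
\sqrt\eta/7\le\omega(L_\eta)\le2\sqrt\eta,\qquad\omega_p(L_\eta)\le3p^{1/3}\sqrt\eta.
\end{equation}
Indeed, $t\omega(L_\eta)\le\E_g\max(f_J+tf_g)-\max f_J+\eta$. By (F1), the right side tends to $P(\sqrt{1+t^2}-1)+\eta$ in probability, and $t=\sqrt\eta$ gives the upper bound on $\omega$. The same argument, with Lemma~\ref{lem:parisi} and $t=p^{-1/3}\sqrt\eta$, bounds $\omega_p$. For the lower bound we use the ground state of a noisy copy of $J$, as in \cite{C,CHL}. The vectors $\sqrt{1-\eta}\,J+\sqrt\eta\,g$ and $\sqrt{1-\eta}\,g-\sqrt\eta\,J$ are independent. A ground state $\tau$ for the first of them therefore satisfies $f_J(\tau)\to P\sqrt{1-\eta}>P-\eta$ and $f_g(\tau)\to P\sqrt\eta$ in probability. Thus $\tau\in L_\eta$ with high probability. Given $J$, the variable $\max_{L_\eta}f_g$ is $N^{-1/2}$-Lipschitz in $g$, so it concentrates around $\omega(L_\eta)$. This proves \eqref{eq:width}.

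Let $K\ge1$ and $\eta=\alpha/(4Kp)$. Suppose that \eqref{eq:width} holds at both $\eta$ and $K\eta$, and that $\Gamma\le\eta N^{3/2}$. For $\tau\in L_{K\eta}$, let $\tau^D$ maximize $X_{J'}$, where $J'_b=J_b+\delta\tau_b$. Then $\tau^D\in L_\eta$, and
\[
2\delta|\partial D|\le X_J(\tau^D)-X_J(\tau)\le K\eta N^{3/2}.
\]
So every point of $L_{K\eta}$ is within $\rho$-distance $2K\eta/\alpha=1/(2p)$ of $L_\eta$.

Take a maximal $1/(2p)$-separated subset of $L_\eta$, and let $n$ be its size. Sudakov's inequality and \eqref{eq:width} give $\log n\le Cp\eta N$. The set $L_{K\eta}$ is a union of $n$ subsets of diameter at most $2/p$. By \eqref{eq:local} and (F1),
\[
\frac{\sqrt{K\eta}}7\le\omega(L_{K\eta})\le\sqrt{\frac2p}\,\omega_p(L_{K\eta})+\sqrt{\frac{2\log n}N}\le5p^{-1/6}\sqrt{K\eta}+C\sqrt{p\eta}.
\]
This is false if first $p$ and then $K$ are chosen as large absolute constants. With this choice, $\Gamma>\alpha N^{3/2}/(4Kp)$ with high probability, and \eqref{eq:R} finishes the proof.
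\end{proof}

\subsection{Stability of ground states: round-off}

A round-off does far less harm than the worst perturbation. Let $0<\delta\le1/2$, and consider the maps
\[
Q_0(z)=\delta\lfloor z/\delta+\tfrac12\rfloor,\qquad Q_1(z)=\delta\lfloor z/\delta\rfloor+\delta/2.
\]
Each sends $z$ to the midpoint of its cell in a symmetric partition of the line into intervals of length $\delta$. The first is rounding to the nearest multiple of $\delta$. The truncation of binary expansions considered in \cite{FSTU} is $Q_1-\delta/2$.

\begin{lemma}\label{lem:cx}
Let $Q\in\{Q_0,Q_1\}$, $\theta_-=1-\delta^2/7$ and $\theta_+=(1-6\delta^2/5)^{-1}$. Then
\[
\theta_-g\preceq Q(g)\qquad\text{and}\qquad2Q(g)-g\preceq\theta_+g.
\]
\end{lemma}

\begin{proof}
Write $T(z)=\mP(g>z)$ and $\theta=\theta_-$. For $0\le u\le\delta/2$, the ratio of the densities of $|\theta g+u|$ and $|g|$ is proportional to $e^{-(\theta^{-2}-1)z^2/2}\cosh(uz/\theta^2)$. Its logarithmic derivative at $z\ge0$ is at most $z\theta^{-4}(u^2-\theta^2(1-\theta^2))$. This is nonpositive, because $\theta\ge27/28$ implies $\theta^2(1+\theta)\ge7/4$. So $|g|$ stochastically dominates $|\theta g+u|$, that is,
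\[
T((z-u)/\theta)+T((z+u)/\theta)\le2T(z)\qquad(z\ge0).
\]
If $z\ge0$ and $z\pm\delta/2$ are consecutive values of $Q$, integration in $u$ gives
\[
\int_{z-\delta/2}^{z+\delta/2}\mP(\theta g>y)\,dy\le\delta T(z)=\int_{z-\delta/2}^{z+\delta/2}\mP(Q(g)>y)\,dy.
\]
Summing, we get $\E(\theta g-y)_+\le\E(Q(g)-y)_+$ at all nonnegative values $y$ of $Q$, and by symmetry at the negative ones too. Between consecutive values the right side is affine in $y$ and the left side is convex. This proves the first relation.

For the second, let $g^*=2Q(g)-g$, the reflection of $g$ in its cell. By (F3), it suffices to show that $\mP(g^*>z)\le T(z/\theta_+)$ for $z>0$. Let $[l,l+\delta)$ be the cell of $z$. If $l<0$, the cell is symmetric and $\mP(g^*>z)=T(z)$. If $\delta z>5/6$, then $z/\theta_+<z-\delta<l$, and we use $\mP(g^*>z)\le T(l)$. In the remaining case, put $h=l+\delta-z$. Then
\[
\mP(g^*>z)-T(z)=\int_l^z\bigl(\varphi(y)-\varphi(y+h)\bigr)\,dy\le(z-l)\,h\,(z+h/2)\,\varphi(l).
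\]
Since $l\ge0$, we have $(z-l)h(z+h/2)\le zh(\delta-h/2)\le z\delta^2/2$. Also $\varphi(l)\le e^{\delta z}\varphi(z)\le\frac{12}5\varphi(z)$. The difference is therefore at most $\frac65\delta^2z\varphi(z)\le T(z/\theta_+)-T(z)$.
\end{proof}

\begin{theorem}\label{thm:round}
Consider the Gaussian model on any graph, and let $0<\delta\le1/2$ and $0<r\le1$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $J'_b=Q_0(J_b)$ for all $b$, then
\[
\E\gap(J')\le\delta^2\,\E R_H.
\]
With probability at least $1-Ce^{-cr^2\Lambda}$, we have $\gap(J')\le(\delta^2+r)R_H$, and \eqref{eq:OP} holds with $\vep=\delta+r$.
\item If $J'_b=\delta\lfloor J_b/\delta\rfloor$ for all $b$, then both bounds on $\gap(J')$ hold after adding $\delta(2\kappa-k)$ to their right sides.
\end{enumerate}
\end{theorem}

\begin{proof}
Every maximizer $\tau$ of $X_{J'}$ satisfies $X_J(\tau)=2F(J')-X_{2J'-J}(\tau)$. Hence the gap is bounded by a second difference:
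\[
\gap(J')\le\Xi:=F(J)-2F(J')+F(2J'-J).
\]
In case (i), Lemma~\ref{lem:cx} and (F3) give
\[
\E\Xi\le(1-2\theta_-+\theta_+)M\le\Bigl(\frac27+\frac{12}7\Bigr)\delta^2M=\delta^2\,\E R_H.
\]
Moreover, each energy difference changes by at most $\Xi'=F(J-J')+F(J'-J)$. The errors $J_b-J_b'$ are symmetric and bounded by $\delta/2$. So $J_b-J'_b\preceq\frac\delta2\operatorname{sgn}(g)\preceq\frac\delta2\sqrt{\pi/2}\,g$, the last step by Jensen's inequality. Thus $\E\Xi'\le\delta\,\E R_H$.

In case (ii), $J'=\hat J-\frac\delta2\one$ with $\hat J_b=Q_1(J_b)$. Since $F(-\one)=2\kappa-k$,
\[
F(2J'-J)\le F(2\hat J-J)+\delta(2\kappa-k).
\]
By the symmetry of the $\hat J_b$, the quantity $\E F\bigl((\hat J_b-\frac\delta2\sigma_b)_b\bigr)$ does not depend on $\sigma$. Averaging over $\sigma$ and using convexity, we get $\E F(J')\ge\E F(\hat J)$. Lemma~\ref{lem:cx} now gives $\E\Xi\le\delta^2\E R_H+\delta(2\kappa-k)$.

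Changing one coordinate of $J$ from $z$ to $z'$ changes $\Xi$ and $\Xi'$ by at most $C(1+|z|+|z'|)$. The increments of their Doob martingales are thus bounded by $C(2+|J_b|)$, and so are conditionally sub-Gaussian. It follows that $\Xi$, $\Xi'$ and $R_H$ are all within $rS/12$ of their means outside an event of probability at most $Ce^{-cr^2\Lambda}$. Together with \eqref{eq:R}, this proves the probability bounds.
\end{proof}

\subsection{Comparison of the bounds}

We now apply the theorems to several graphs, including the three examined in \cite{FSTU}.

\begin{example}
On the complete graph, \cite{FSTU} requires $\delta=O(\vep/N)$. Here $\kappa\sim N^2/4$ and $M\sim PN^{3/2}$, so $\delta_*(\vep)\sim4P\vep/\sqrt N$ for fixed $\vep\le1/3$. By Theorem~\ref{thm:SK}, the threshold for ground states has the same order when $\vep$ is fixed and small. In particular, the exponent $1$ in the upper bound of Theorem~\ref{thm:main} is optimal. Since $2\kappa-k\le(N+1)/2=o(S)$, both rounding and truncation have relative error at most $\delta^2+o(1)$.

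The power $\delta^2$ is also optimal. Let $J'_b=Q_0(J_b)$ with $\delta$ fixed. For $s>0$, every maximizer $\tau$ of $X_{J'}$ satisfies
\[
F(J')-F(J'-sJ)\le sX_J(\tau)\le F(J'+sJ)-F(J').
\]
For i.i.d.\ centered couplings with a finite third moment, $N^{-3/2}F$ converges in probability to $P$ times their standard deviation \cite{CH}. Letting $N\to\infty$ and then $s\to0$, we get $\gap(J')/R_H\to(1-\varrho)/2$, where $\varrho$ is the correlation of $g$ and $Q_0(g)$. As $\delta\to0$, Sheppard's corrections give $\E[gQ_0(g)]=1+o(\delta^2)$ and $\E Q_0(g)^2=1+\delta^2/12+o(\delta^2)$. The limit is therefore asymptotic to $\delta^2/48$.
\end{example}

\begin{example}
For King's graphs and star graphs with $N$ vertices, $S$ and $k$ are both of order $N$. For fixed $\vep\le1/3$, the threshold $\delta_*(\vep)$ is thus of order $\vep$, whereas \cite{FSTU} requires $\delta=O(\vep/\sqrt N)$. Figure 1 of \cite{FSTU} plots a number of digits that guarantees a $1\%$ error with probability $99\%$, and this number is unbounded in $N$. By Theorem~\ref{thm:round} with $\delta=1/16$, rounding to the nearest number with four fractional binary digits achieves this on every sufficiently large graph.
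\end{example}

\begin{example}
On a path without fields the products $\sigma_b$ can be chosen freely, so $\Gamma=2\sum_b|J_b|\one\{|J_b|\le\delta\}$. For $\delta\le1$, the ratio $\E\Gamma/S$ is of order $\delta^2$, while $\psi$ is of order $\delta$. Hence the exponent $2$ in the lower bound of Theorem~\ref{thm:main} is optimal. For lattices of dimension at least two, the theorem places $\E\Gamma/S$ between the orders $\delta^2$ and $\delta$. We do not determine the exponent there.
\end{example}

\begin{example}
Let $G$ be a clique on $\lfloor N^{3/5}\rfloor$ vertices attached to a path through the remaining vertices. Then $S$ is of order $N$ and $k$ is of order $N^{6/5}$. Order preservation with a fixed $\vep\le1/3$ needs $\delta=O(\vep N^{-1/5})$. However, $\psi\le C\delta+o(1)$, so ground states are stable up to $\vep R_H$ for $\delta=c\vep$. Thus questions (1') and (2') have different thresholds in general.
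\end{example}

\section{Stability under removal of vertices}\label{sec:graph}

We turn to question (3'). An extension from the cycle to models with fields and to graphs of bounded degree was proposed in \cite[Section 4.2]{FSTU}. Lemma~\ref{lem:margin} yields the following answer.

\begin{theorem}\label{thm:graph}
In the Gaussian model, for fixed $\vep\in(0,1)$, each of the following holds with high probability.
\begin{enumerate}[label=\upshape(\roman*)]
\item On every graph, $n(\vep)\ge c\vep^2N$.
\item On complete graphs, $n(\vep)\le C\vep^2N$.
\item If $d_x=d$ for all $x$, with $d$ fixed, then $c_d\,\vep^{d/(d+1)}N\le n(\vep)\le C_d\,\vep^{d/(d+1)}N$, where $c_d,C_d>0$ depend only on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A$ be a uniformly random set of $m=\lceil\vep^2N/1000\rceil$ vertices, and let $B$ consist of the $b$ that meet $A$. Then $\osc(A)\le F(\one_BJ)+F(-\one_BJ)$, and each $b$ lies in $B$ with probability at most $2m/N$. By \eqref{eq:SF} and Jensen's inequality, some deterministic $A$ of size $m$ satisfies $\E\osc(A)\le2\sqrt{2m/N}\,S$. This is at most $\vep S/10$ for large $N$. Now use (F1) and \eqref{eq:R}.

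(ii) Take $\sigma=1$ on $A$ and $D=A$ in \eqref{eq:flip}, and optimize the other spins. This gives
\[
\osc(A)\ge2\sum_{y\notin A}\Bigl|\sum_{x\in A}J_{x,y}\Bigr|.
\]
The right side has the law of $2\sqrt{|A|}\sum_{i\le m}|g_i|$, where $m=N-|A|$. The density of $|g_i|$ is at most $1$, so $\mP(\sum_{i\le m}|g_i|\le m/20)\le(m/20)^m/m!\le(e/20)^m$. Since $2^N(e/20)^{N/2}\to0$, with high probability $\osc(A)\ge N\sqrt{|A|}/20$ for all $A$ with $|A|\le N/2$. By monotonicity, $\osc(A)\ge cN\sqrt{|A|}$ for all $A$. Compare this with $R_H\le2N^{3/2}$.

(iii) For $0<y\le1$, let $A_y=\{x:\sqrt{v_x}\le y\}$. Each $v_x$ has the chi-square distribution with $d$ degrees of freedom, and is independent of all but at most $d$ of the others. By Chebyshev's inequality, $|A_y|$ is of order $y^dN$ with high probability. By \eqref{eq:R}, $R_H$ is of order $N$. Here and below the constants depend only on $d$.

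By \eqref{eq:flip}, $\osc(A_y)\le2\sqrt d\,y|A_y|$. Taking $y$ to be a small multiple of $\vep^{1/(d+1)}$ proves the lower bound. Conversely, if $\osc(A)<\vep R_H$, then \eqref{eq:osc} gives $|A|\le|A_y|+2\vep R_H/y$. Taking $y=\vep^{1/(d+1)}$ proves the upper bound.
\end{proof}

\end{document}
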